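# Spare Feeds Buy Fast Rates: The Optimal Sample Complexity of Maximal-in-Range Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Maximal-in-Range Transformer (MIRT) proposes $K$ feeds without looking at the bids and then runs a VCG auction over them. Elahi et al. showed that a near-optimal MIRT can be learned from $\tilde O(WLT/\epsilon^2)$ auctions, where the transformer has $W$ parameters and depth $L$, and a feed orders $T$ of $N$ items. We show that the quadratic dependence on $1/\epsilon$ can be removed, for every distribution and with exact strategyproofness. Let $D=W(T\ln N+L\ln(NW))$. Under mild conditions on the sizes, the number of samples needed to come within $\epsilon$ of the best width-$K$ MIRT, using a range of $K'\ge K$ feeds, is
$$\Theta\!\left(\frac{D}{\epsilon\,(\epsilon+\ln(K'/K))}\right).$$
Thus one spare feed already gives a rate linear in $1/\epsilon$. If the range is sampled instead of found by beam search, no spare feed is needed: for $K\ge2$ the sample complexity is $\Theta(D/\epsilon)$, attained by mixing two transformers. The lower bounds hold for all maximal-in-range mechanisms. The analysis also gives the tight pseudo-dimension $\Theta(D)$, which does not depend on $K$.

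## 1 Introduction

The click-through rate of an ad depends on the content displayed around it, so a platform gains from optimizing its feed as a whole. There are too many feeds to search, and approximate search generally breaks the incentive guarantees of VCG payments. Elahi, Soumalias, Liang, Yao and Curry [1] resolve this with MIRT. A transformer reads the context and proposes a short list of feeds, the *range*. The bids are used only to choose from that list.

Their main theorem concerns the amount of training data this requires. For hard-attention transformers decoded by beam search of width $K$, they bound the pseudo-dimension of the welfare class by $O(WLT\log(TW)\log(TKN))$. Uniform convergence then gives a sample bound equal to this dimension times $\epsilon^{-2}\log(1/\epsilon)$.

A smaller dimension would leave the factor $\epsilon^{-2}$ in place. That factor is the cost of deciding between two mechanisms that behave differently but have almost the same expected welfare. A maximal-in-range auction can avoid this decision. If the two mechanisms do well on different auctions, then adding a feed from one to the range of the other raises welfare. The gain is large in exactly the cases where the sampling error is large. We determine how much this is worth.

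**Our Contributions.** Section 2 fixes the model, and Section 3 describes three learners, all of which output exactly strategyproof mechanisms. Section 4 gives their sample complexity and matching lower bounds. At constant confidence, and in the parameter regime stated there, the results are as follows.

| Benchmark | Feeds in the learned range | Samples |
|---|---|---|
| Beam width $K$, bound of [1] | $K$ | $O\big(WLT\log(TW)\log(TKN)\log(1/\epsilon)/\epsilon^2\big)$ |
| Beam width $K$ | $K$ | $\Theta(D/\epsilon^2)$ |
| Beam width $K$ | $K+r$, with $1\le r\le K$ | $\Theta\big(D\min\{1/\epsilon^2,\ K/(r\epsilon)\}\big)$ |
| Beam width $K$ | $cK$, with $c\ge2$ | $\Theta\big(D/(\epsilon\ln c)\big)$ |
| $K\ge2$ sampled feeds | $K$ | $\Theta(D/\epsilon)$ |

The experiments in [1] generate ranges by sampling, which the theorem in [1] does not cover. The last row treats independent sampling.

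### 1.1 Related Work

**Capacity of transformers.** The bound of [1] builds on Yang, Srebro and Li [2], who bound the VC dimension of one forward pass by extending the layerwise partition argument for piecewise-linear networks [3]. For general classes, $T$ unobserved generation steps can multiply the VC dimension by $T$ [4, 5]. Cheng and Basu [6] bound the pseudo-dimension of sequential scoring policies. Our counting lemma combines the partition of [2, 3] with a perturbation argument of Basu, Pollack and Roy [7]. It charges each cell to a small defining set, as Clarkson and Shor do [8]. Our lower bound uses the digit-extraction gadgets of [2, 3].

**Being scored by the best of several outputs.** Bhaskara et al. [9] showed that playing the better of two experts gives constant regret against the best single expert. Di Gregorio et al. [10] allow such comparisons in only some rounds. For learning from demonstrations with a finite reward class, Joshi et al. [11] obtain a $1/\log k$ saving from $k$ responses. In that model, Chakraborty and Ma [12] show that two responses improve $1/\epsilon^2$ to $1/\epsilon$.

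These are the closest precedents, and the principle that two outputs beat one at a fast rate comes from this line of work. Our benchmark already has $K$ outputs. We find the whole tradeoff between $K$ and $K'$, including a fast rate at $K'=K$ for sampled ranges. Related questions for list classification are studied in [13, 14]. In auction theory, comparisons with a benchmark that has fewer resources go back to Bulow and Klemperer [15].

**Fast rates by aggregation.** Two of our learners follow the pattern of Audibert's star estimator [16]. We analyze them with the offset symmetrization of Liang, Rakhlin and Sridharan [17]. Bousquet and Zhivotovskiy [18] use a similar two-step rule for classification with abstention. The third learner converts a leave-one-out bound into a high-probability bound by the method of Aden-Ali et al. [19].

## 2 Model and Preliminaries

An auction instance $z=(C,B)$ consists of a context $C$, which holds the features of $N\ge2$ items, and a bid profile $B$. A *prefix* is a sequence of at most $T\le N$ distinct items, and a *feed* is a prefix of length $T$. As in [1], a feed has welfare
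$$V(x,z)=\sum_{\text{ads }j\in x}b_j\,q_j(x)+\sum_{\text{posts }o\in x}h_o\,q_o(x).\tag{1}$$
The engagement rates $q$ may depend on the context and on the whole feed. We normalize $V$ to $[0,1]$. For maximum welfare $V_{\max}$, replace $\epsilon$ by $\epsilon/V_{\max}$. The upper bounds use nothing else about $V$.

We write $Pf$ for the expectation of $f$ and $P_mf$ for its average over $m$ i.i.d. instances. We set $a_\pm=\max(\pm a,0)$ and make the usual measurability assumptions.

### 2.1 Transformers and Decoders

We use the hard-attention model of [1, 2]. The input consists of the $N$ item features followed by the features of a prefix $x$, with a fixed positional encoding. There are at most $L$ layers and $W\ge L$ parameters $\theta$. Each layer is one of the following:

- multi-head causal hard attention, which averages over tied positions;
- a position-wise affine map, optionally followed by a fixed piecewise-linear activation.

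Widths may vary, residual connections are allowed, and there is no normalization. An affine readout at the last position gives the score $s_\theta(C,x)$.

*Beam search* keeps the $K$ best one-item extensions at each step, with fixed tie-breaking. It may rank prefixes by their last score, as in [1], or by the sum of their scores. All results hold for both rules. Its output is $R_\theta(C)$, and we put
$$w_\theta(z)=\max_{x\in R_\theta(C)}V(x,z),\qquad \mathcal W=\{w_\theta:\theta\in\mathbb R^W\}.$$

*Ancestral sampling* extends $x$ by item $a$ with probability proportional to $\exp s_\theta(C,xa)$. This defines a distribution $\pi_\theta(C)$ over feeds. For any such policy $\pi$, let $\bar w_\pi(z)$ be the expected welfare of the best of $K$ independent draws from $\pi(C)$.

The upper bounds also allow a mask on prefixes that does not depend on $\theta$, provided every allowed prefix extends to a feed.

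### 2.2 Learners and Incentives

A *learner with budget $K'$* maps $m$ training auctions to a rule that assigns each context a possibly random range of at most $K'$ feeds. The rule does not see the current bids. For every outcome of its coins, running VCG over its range is therefore dominant-strategy incentive compatible [20].

The learner *$(\epsilon,\delta)$-competes with beam search* if, for every distribution, its rule has expected welfare at least $\sup_\theta Pw_\theta-\epsilon$ with probability at least $1-\delta$. Competing with sampling is defined in the same way, with benchmark $\sup_\theta P\bar w_{\pi_\theta}$. Throughout, $\epsilon,\delta\in(0,1/2]$ and
$$D=W\big(T\ln N+L\ln(NW)\big),\qquad \rho=\epsilon+\ln(K'/K).$$

## 3 Learning Mechanisms with Spare Feeds

### 3.1 The Two-Stage Learner

Suppose there are $r$ spare feeds, with $1\le r\le K$, and let $J=\lceil K/r\rceil$. Sort each range lexicographically and cut it into $J$ blocks of at most $r$ feeds. Let $w^j_\theta$ be the welfare of the best feed in block $j$, or $0$ if the block is empty.

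1. Choose $\theta_1$ to maximize $P_mw_{\theta_1}$.
2. Choose $(\theta_2,j)$ to maximize $P_m\max(w_{\theta_1},w^j_{\theta_2})$.

The learned range is $R_{\theta_1}(C)$ together with block $j$ of $R_{\theta_2}(C)$. This rule is deterministic, and serving it takes two beam searches.

### 3.2 The Weighted Learner

Suppose $c=\lfloor K'/K\rfloor\ge32$. Put $\eta=\frac1{17}\ln(c/16)$ and $\varphi(a)=16a_+-a_-$. Given $t-1$ training auctions and a new context $C$, run the following procedure.

1. Identify parameter vectors that give the same ranges on all $t$ contexts. Give weight $1$ to each class in the resulting finite set $H$.
2. Shuffle the training auctions, and choose $k$ uniformly from $\{0,\dots,t-1\}$.
3. For each of the first $k$ auctions $z$, draw $c$ classes independently in proportion to their weights. Let $g$ be their best welfare on $z$. Multiply the weight of every $h\in H$ by $\exp(\eta\varphi(w_h(z)-g))$.
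4. Draw $c$ classes once more, and output the union of their ranges on $C$.

Given $m$ samples, the learner picks $t$ uniformly from $\{n+1,\dots,2n\}$, where $n=\lfloor m/2\rfloor$, and runs the procedure on the first $t-1$ samples. All these choices are coins of the learned rule.

### 3.3 The Mixture Learner

For sampled ranges, choose $\theta_1$ to maximize $P_m\bar w_{\pi_{\theta_1}}$. Then choose $\theta_2$ and $\lambda\in[0,1]$ to maximize $P_m\bar w_{\hat\pi}$, where
$$\hat\pi=(1-\lambda)\pi_{\theta_1}+\lambda\pi_{\theta_2}.$$
Both maximizations need only be accurate to within $1/m$. The learned range consists of $K$ independent draws from $\hat\pi$. In other words, each rollout tosses a coin to select one of two transformers.

## 4 Optimal Sample Complexity of MIRT

Our main result is the following tradeoff. Complete proofs are in the appendices.

**Theorem 1 (Samples versus range size).** *For all $K'\ge K\ge1$, some learner with budget $K'$ $(\epsilon,\delta)$-competes with beam search using*
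$$m=O\!\left(\frac1\epsilon\left(\frac{D+W\ln(1/\epsilon)}{\rho}+\frac{\ln(1/\delta)}{\min(1,\rho)}\right)\right)$$
*samples. It is empirical welfare maximization if $K'\le(1+\epsilon)K$, the two-stage learner if $(1+\epsilon)K<K'<32K$, and the weighted learner otherwise.*

**Theorem 2 (Sampled ranges).** *For every $K\ge2$, the mixture learner has budget $K$ and $(\epsilon,\delta)$-competes with sampling using*
$$m=O\!\left(\frac{D+W\ln(K/\epsilon)+\ln(1/\delta)}{\epsilon}\right)$$
*samples.*

The counting step in these proofs also sharpens the dimension bound of [1].

**Theorem 3 (Pseudo-dimension).** *For every $K$, $\operatorname{Pdim}(\mathcal W)=O(D)$.*

For the lower bounds, put $D_0=W\big(T\ln(N/T)+L\ln(NW/L)\big)$.

**Theorem 4 (Lower bounds).** *There is an absolute constant $c_0$ with the following property. Let $K'\ge K$, $N\ge2T$, $T\ge c_0\ln(2K')$, $L\ge c_0$, $W\ge c_0L$, $\epsilon\le1/128$ and $\delta\le1/8$. Each statement below holds for some ReLU architecture with at most $W$ parameters and $L$ layers, and some welfare function of the form (1).*

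*(a) $\operatorname{Pdim}(\mathcal W)=\Omega(D_0)$.*

*(b) Every learner with budget $K'$ that $(\epsilon,\delta)$-competes with beam search needs*
$$m=\Omega\!\left(\frac1\epsilon\left(\frac{D_0}{\rho}+\frac{\ln(1/\delta)}{\min(1,\rho)}\right)\right).$$

*(c) Every learner with budget $K$ that $(\epsilon,\delta)$-competes with sampling needs $m=\Omega((D_0+\ln(1/\delta))/\epsilon)$. If $K=1$, it needs $m=\Omega((D_0+\ln(1/\delta))/\epsilon^2)$.*

Suppose in addition that $N\ge T^2$, $W\ge L^2$ and $\epsilon\ge N^{-T}$. Then $D_0=\Theta(D)$ and $W\ln(K/\epsilon)=O(D)$. In this regime Theorems 1–3 are tight up to absolute constants, in all parameters simultaneously.

**Proof Idea.** The argument has five steps.

1. **Counting ranges (Lemma 1).** On $m$ contexts, the ranges are determined by $O(mN^{2T})$ score comparisons. Each cell of parameter space can be identified from $W$ of them, so the cost of depth is paid on only $W$ comparisons.
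2. **Paying for sampling error with spare feeds (Lemmas 2 and 3).** On the sample, the two-stage learner beats every MIRT by a margin proportional to their mean absolute difference. This margin offsets the variance of the comparison.
3. **Using many spare feeds (Lemmas 4 and 5).** The best of $c$ draws gains against a further draw at least $c$ times as much as it loses. This permits a learning rate of order $\ln c$.
4. **Using the curvature of sampling (Lemmas 6 and 7).** For $K\ge2$, mixing two policies gains the square of their welfare difference, up to a constant. This replaces the spare feeds.
5. **Building hard auctions (Lemma 8).** The layers extract digits of a stored real number, and the feed spells out further digits. The last of these determine which bids the range serves.

## 5 Discussion and Conclusion

Range size is a statistical resource as well as a source of welfare. Fewer than $\epsilon K$ spare feeds do not change the worst-case sample complexity. Between $\epsilon K$ and $K$ spare feeds, the sample complexity falls in inverse proportion to their number. Beyond that point the gain is logarithmic.

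Like the theorem of [1], these results count samples and do not provide efficient training. The fast-rate learners combine two or more transformers. The lower bounds use a worst-case architecture, high-precision numbers, whole-feed externalities, and bids correlated with the context. Two questions remain open: whether a deterministic union of $c$ transformers can attain the rate of the weighted learner, and whether the logarithmic gap between $D$ and $D_0$ can be closed when $N\approx T$ or $W\approx L$.

## A Proofs of the Upper Bounds from Section 4

### A.1 Counting Ranges

We use two classical facts about real polynomials of degree at most $\Delta$ in $W$ variables.

- **Warren's bound** (in the form of [21]). Any $k\ge W$ such polynomials realize at most $(8e\Delta k/W)^W$ sign vectors in $\{-,0,+\}^k$.
- **The Milnor–Thom bound** (see [7]). The common zero set of finitely many such polynomials has at most $(2\Delta)^W$ connected components.

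A *test* is the sign of a fixed affine combination of at most $2T$ scores $s_\theta(C,x)$, with the contexts and prefixes fixed.

**Lemma 1 (Outcomes of many tests).** *As $\theta$ varies, any $M$ tests have at most $M^W(NW)^{O(WL)}$ joint outcomes.*

*Proof.* Evaluate a test in $L+1$ stages. Stage $\ell\le L$ records the branching decisions of layer $\ell$ on all inputs of the test. These are the signs of pre-activations minus breakpoints, and the signs of differences of attention logits. The last stage records the outcome. Call the whole record a *trace*. Since $T\le N$ and $L\le W$, a trace has at most $s=(NW)^{O(1)}$ entries.

A layer with fixed branching decisions raises the degree in $\theta$ of the hidden states by $O(1)$. Hence the earlier stages of a trace determine polynomials of degree at most $\Delta=O(L)$ whose signs form the next stage. This has two consequences.

(i) Two distinct traces of one test prescribe different signs to a common polynomial. To see this, consider the first stage at which they differ.

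(ii) Any $W$ tests have at most $A=(8e\Delta s)^{W(L+1)}$ joint traces, by one application of Warren's bound per stage.

For each realizable joint trace $\sigma$ of all $M$ tests, fix a witness $\theta_\sigma$. Let $\tau>0$ be smaller than every nonzero absolute value taken by a trace polynomial at a witness. For each test and each of its realizable traces, replace the sign conditions by closed inequalities:

- $\pm p>0$ becomes $\pm p\ge a$, with $a\in(\tau/2,\tau)$;
- $p=0$ becomes the pair $p\ge-a'$ and $p\le a''$, with $a',a''\in(0,\tau/2)$.

Every inequality gets its own threshold. The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. We can therefore choose the thresholds so that no point makes $W+1$ inequalities tight.

Let $F_\sigma$ be the closed set defined by the inequalities of the $M$ traces in $\sigma$. It contains $\theta_\sigma$. By (i), the sets $F_\sigma$ are pairwise disjoint.

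Choose a point of $F_\sigma$ at which the set $I$ of tight inequalities of $F_\sigma$ is as large as possible. Then $|I|\le W$. Consider the algebraic set on which all members of $I$ are tight, and let $Z$ be its connected component through the chosen point. The set $Z\cap F_\sigma$ is nonempty and closed in $Z$. It is also open in $Z$, because maximality makes all other inequalities of $F_\sigma$ strict on it. Thus $Z\subseteq F_\sigma$, and $Z$ determines $\sigma$.

To specify $Z$, it suffices to give a list of $W$ tests that contains the owners of the members of $I$, their joint trace, the set $I$, and a component. The number of choices is at most
$$M^W\cdot A\cdot(2sW+1)^W\cdot(2\Delta)^W=M^W(NW)^{O(WL)}.\qquad\blacksquare$$

Let $\Pi(m)$ be the largest number of tuples $(R_\theta(C_1),\dots,R_\theta(C_m))$ on $m$ contexts. A context has at most $2N^T$ prefixes. Beam search is determined by their pairwise comparisons, and each comparison is a test. Lemma 1 with $M=4mN^{2T}$ gives
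$$\ln\Pi(m)=O(D+W\ln m).\tag{2}$$

*Proof of Theorem 3.* Ranges determine welfare, so pseudo-shattering $m$ instances requires $2^m\le\Pi(m)$. By (2), $m=O(D+W\ln(2W))=O(D)$. ∎

We will also use a consequence of $W\ln D\le W\ln W+D=O(D)$. For $a\ge\epsilon$, the quantity $(D+W\ln m)/(am)$ falls below any prescribed constant multiple of $\epsilon$ once $m$ exceeds a sufficiently large constant times
$$\frac{D+W\ln(1/\epsilon)}{a\epsilon}.\tag{3}$$

### A.2 Few Spare Feeds

The next lemma is a standard offset inequality in the style of [17].

**Lemma 2 (Offset deviations).** *Let $\mathcal U$ be a class of functions into $[-1,1]$. Suppose that on any $2m$ points, its value vectors are covered to within $1/m$ in the maximum norm by $\Gamma$ vectors in $[-1,1]^{2m}$. Let $0<\beta\le1/3$. With probability at least $1-\delta$, all $u\in\mathcal U$ satisfy*
$$Pu\le P_m(u+\beta u^2)+\frac{3\ln(e\Gamma/\delta)}{\beta m}.$$

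*Proof.* Let $\Phi=\sup_u[Pu-P_m(u+\beta u^2)]$ and $\lambda=\beta/3$. With an independent second sample $(z_i')$, Jensen's inequality gives
$$\mathbb Ee^{\lambda m\Phi}\le\mathbb E\sup_u\exp\Big(\lambda\sum_{i}\big[u(z_i')-u(z_i)-\beta u(z_i)^2\big]\Big).$$
Condition on the unordered pairs $\{z_i,z_i'\}$. Replacing $u$ by a covering vector $(a_i,a_i')_i$ changes the sum by at most $3$.

Put $\psi(a)=a+\beta a^2/2$. The $i$th summand becomes
$$\sigma_i\big(\psi(a_i')-\psi(a_i)\big)-\tfrac\beta2\big(a_i^2+a_i'^2\big),$$
where the $\sigma_i$ are independent uniform signs. We have $(\psi(a')-\psi(a))^2\le3(a^2+a'^2)$ and $\mathbb Ee^{\sigma_ix}\le e^{x^2/2}$. Since $3\lambda^2=\lambda\beta$, each covering vector contributes expectation at most $1$. Hence $\mathbb Ee^{\lambda m\Phi}\le e^{3\lambda}\Gamma\le e\Gamma$, and Markov's inequality finishes the proof. ∎

**Lemma 3 (Two-stage learner).** *With probability at least $1-\delta$, the welfare $g$ of the two-stage learner satisfies*
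$$\sup_\theta Pw_\theta-Pg\le\frac{3(2J+1)}{m}\ln\frac{eJ\,\Pi(2m)^3}{\delta}.$$

*Proof.* Fix any $\theta$. Put $f=w_{\theta_1}$ and $u=w_\theta-g$. Then
$$-P_mu\ \ge\ P_m(g-f)\ \ge\ \frac1J\sum_{j=1}^JP_m(w_\theta^j-f)_+\ \ge\ \frac1JP_m(w_\theta-f)_+\ \ge\ \frac1JP_mu_+.$$
The four steps use, in order, optimality in stage 1, optimality in stage 2, $w_\theta=\max_jw_\theta^j$, and $g\ge f$. It follows that
$$P_mu^2\le P_m|u|=2P_mu_+-P_mu\le-(2J+1)P_mu.$$
So $P_m(u+\beta u^2)\le0$ for $\beta=1/(2J+1)$. As $\theta,\theta_1,\theta_2,j$ vary, the functions $w_\theta-\max(w_{\theta_1},w^j_{\theta_2})$ have at most $J\,\Pi(2m)^3$ value vectors on $2m$ points. Apply Lemma 2. ∎

### A.3 Many Spare Feeds

Let $c,\eta,\varphi$ be as in Section 3.2.

**Lemma 4 (Best of $c$ draws).** *Let $X,X_1,\dots,X_c$ be i.i.d. in $[0,1]$, and let $Y=\max_iX_i$. Then $\mathbb E\exp(\eta\varphi(X-Y))\le1$.*

*Proof.* Fix $s\in[0,1]$ and let $p=\Pr[X>s]$. Then
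$$\Pr[X>s\ge Y]=p(1-p)^c,\qquad\Pr[Y>s\ge X]\ge cp(1-p)^c.$$
Integrating over $s$ gives $\mathbb E(X-Y)_-\ge c\,\mathbb E(X-Y)_+$. By convexity on each of $[-1,0]$ and $[0,1]$,
$$e^{\eta\varphi(a)}\le1+(e^{16\eta}-1)a_+-(1-e^{-\eta})a_-.$$
The claim follows because $e^{16\eta}-1\le16\eta e^{16\eta}=c\eta e^{-\eta}\le c(1-e^{-\eta})$. ∎

**Lemma 5 (Weighted learner).** *Fix $\theta$ and let $n=\lfloor m/2\rfloor\ge1$. With probability at least $1-\delta$, the expected welfare of the weighted learner is at least*
$$Pw_\theta-\frac1n\left(\frac{\ln\Pi(m)}{4\eta}+5\ln\frac4\delta\right).$$

*Proof.* First fix an ordered list of $t$ instances, with its set $H$, and run the weight updates through the entire list. Let $G_1,\dots,G_t$ be the welfares obtained. By Lemma 4, the expected total weight never increases. The class of $\theta$ therefore has expected final weight at most $|H|\le\Pi(t)$. Jensen's inequality gives
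$$\mathbb E\sum_{k=1}^t\varphi\big(w_\theta(z_k)-G_k\big)\le\frac{\ln\Pi(t)}\eta.\tag{4}$$

Now let $z_1,\dots,z_{2n}$ be i.i.d. Let $g_t$ be the welfare on $z_t$ of the procedure trained on $z_1,\dots,z_{t-1}$. Averaging over its coins only, define
$$X_t=\mathbb E(w_\theta(z_t)-g_t)_+,\qquad Y_t=\mathbb E(w_\theta(z_t)-g_t)_-.$$
Both depend only on $z_t$ and the multiset $\{z_1,\dots,z_{t-1}\}$.

A superscript $\to$ will denote conditional expectation given $z_1,\dots,z_{t-1}$. A superscript $\leftarrow$ will denote conditional expectation given $\mathcal G_t$, the $\sigma$-field generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2n}$. These $\sigma$-fields increase as $t$ decreases, and $X_t,Y_t$ are $\mathcal G_{t-1}$-measurable. Sums below run over $n<t\le2n$. The learner's shortfall against $\theta$ is exactly $\frac1n\sum(X_t^\to-Y_t^\to)$.

Given $\mathcal G_t$, the set $H$ is fixed. The $k$ shuffled training auctions followed by $z_t$ are distributed as the first $k+1$ entries of a uniform ordering of the multiset. Since $k$ is uniform, (4) gives
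$$16X_t^\leftarrow-Y_t^\leftarrow\le\frac{\ln\Pi(m)}{\eta t}.\tag{5}$$

A variable $U\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{U}\le e^{2\mu}$ and $\mathbb Ee^{-U}\le e^{-\mu/2}$. Put $l=\ln(4/\delta)$. For an adapted sequence $U_t\in[0,1]$ with conditional means $\mu_t$, Markov's inequality shows that each of
$$\sum U_t\le2\sum\mu_t+l,\qquad\sum\mu_t\le2\sum U_t+2l$$
fails with probability at most $\delta/4$.

Apply the second inequality to $X$ in forward time and the first to $X$ in backward time. Do the opposite for $Y$. With probability at least $1-\delta$,
$$\sum X_t^\to\le4\sum X_t^\leftarrow+4l,\qquad\sum Y_t^\leftarrow\le4\sum Y_t^\to+4l.$$
Hence $\sum(X_t^\to-Y_t^\to)\le\frac14\sum(16X_t^\leftarrow-Y_t^\leftarrow)+5l$. Now use (5) and $\sum1/t\le1$. ∎

*Proof of Theorem 1.* Let $\gamma=K'/K-1$. We distinguish three cases.

If $\gamma\le\epsilon$, then $\rho\le2\epsilon$. The empirical maximizer $\theta_1$ has $P_m(w_\theta-w_{\theta_1})\le0$ for all $\theta$. Lemma 2 with $\beta=\epsilon/2$ bounds its shortfall by $\epsilon/2+6\ln(e\Pi(2m)^2/\delta)/(\epsilon m)$.

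If $\epsilon<\gamma<31$, take $r=\min(K'-K,K)$ in Lemma 3. Here $J=\lceil1/\min(\gamma,1)\rceil=O(1/\rho)$ and $\ln J\le\ln(2/\epsilon)$.

If $\gamma\ge31$, then $\eta=\Omega(\rho)$ and $\rho\ge1$. Apply Lemma 5 to a $\theta$ within $\epsilon/2$ of the supremum.

In each case, (2) and (3) with $a=\rho$ give the stated sample size. ∎

### A.4 Sampled Ranges

**Lemma 6 (Curvature).** *For $K\ge2$ and any policies $\pi,\pi'$, at every instance,*
$$\bar w_{(\pi+\pi')/2}\ge\tfrac12(\bar w_\pi+\bar w_{\pi'})+\tfrac1{16}(\bar w_\pi-\bar w_{\pi'})^2.$$

*Proof.* Let $a=a(s)$ and $b=b(s)$ be the probabilities that one feed drawn from $\pi$, respectively $\pi'$, has welfare at most $s$. Then $\bar w_\pi=\int_0^1(1-a^K)\,ds$. Put $A=a^{K/2}$ and $A'=b^{K/2}$. Since $x\mapsto x^{K/2}$ is convex and $A+A'\le2$,
$$\Big(\frac{a+b}2\Big)^K\le\Big(\frac{A+A'}2\Big)^2=\frac{a^K+b^K}2-\frac{(A-A')^2}4\le\frac{a^K+b^K}2-\frac{(a^K-b^K)^2}{16}.$$
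Integrate over $s$ and apply Jensen's inequality to the last term. ∎

Let $\mathcal M$ be the class of functions $\bar w_\pi$ with $\pi=(1-\lambda)\pi_{\theta_1}+\lambda\pi_{\theta_2}$.

**Lemma 7 (Covering mixtures).** *On any $2m$ instances, $\mathcal M$ is covered to within $1/(2m)$ by $\exp(O(D+W\ln(mK)))$ vectors in $[0,1]^{2m}$.*

*Proof.* A *seed* consists of independent uniform variables $U_k\in[0,1]$ and standard Gumbel variables $G_{k,t,a}$, for $k\le K$, $t\le T$ and each item $a$. Rollout $k$ uses $\theta_2$ if $U_k<\lambda$, and $\theta_1$ otherwise. At step $t$, it picks the available item $a$ that maximizes its score plus $G_{k,t,a}$. By the Gumbel-max identity, the $K$ rollouts are independent draws from the mixture.

For a fixed instance and seed, the realized welfare is determined by $K$ comparisons with $\lambda$ and at most $2KN^{T+1}$ tests for each of $\theta_1$ and $\theta_2$. By Lemma 1, any $q$ instance–seed pairs admit at most
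$$\exp\big(O(D+W\ln(qK))\big)\tag{6}$$
vectors of realized welfare.

Fix an instance and draw $n$ seeds. Apply Lemma 2 to the realized welfare functions and their negatives, with $\beta=1/(4m)$ and $\delta=1/2$. This yields a list of $n$ seeds whose average welfare differs from the expected welfare by at most
$$\frac1{4m}+O\!\left(\frac{m\,(D+W\ln(nK))}{n}\right),$$
simultaneously for all $(\theta_1,\theta_2,\lambda)$. For some $n=O((mDK)^3)$, this is at most $1/(2m)$.

Choose such a list for each of the $2m$ instances. The vectors of averages form the required cover. Its size is bounded by (6) with $q=2mn$, using $W\ln D=O(D)$. ∎

*Proof of Theorem 2.* Fix any $\theta$. Write $h=\bar w_{\pi_\theta}$, $f=\bar w_{\pi_{\theta_1}}$ and $g=\bar w_{\hat\pi}$. The first maximization gives $P_mf\ge P_mh-1/m$.

The second maximization ranges over both $(\hat\pi+\pi_{\theta_1})/2$ and $(\pi_\theta+\pi_{\theta_1})/2$. By Lemma 6,
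$$P_mg+\tfrac1m\ge\tfrac12P_m(g+f)+\tfrac1{16}P_m(g-f)^2,$$
$$P_mg+\tfrac1m\ge\tfrac12P_m(h+f)+\tfrac1{16}P_m(h-f)^2.$$
Substituting the bound on $P_mf$ gives
$$P_m(g-f)^2\le8P_m(g-h)+\tfrac{24}m,\qquad P_m(h-f)^2\le16P_m(g-h)+\tfrac{24}m.$$
Let $u=h-g$. Since $u^2\le2(g-f)^2+2(h-f)^2$, we obtain $P_m(u+u^2/48)\le2/m$.

Apply Lemma 2 to $\mathcal M-\mathcal M$ with $\beta=1/48$, using the cover from Lemma 7. With probability at least $1-\delta$, for all $\theta$,
$$Ph-Pg=O\!\left(\frac{D+W\ln(mK)+\ln(1/\delta)}m\right).$$
Conclude by (3), with $a=1$ and with $D+W\ln K$ in place of $D$. ∎

## B Proofs of the Lower Bounds from Section 4

Throughout this appendix, the hypotheses of Theorem 4 hold with $c_0$ sufficiently large.

### B.1 The Transformer

Let $T_0=\lfloor T/4\rfloor$, and let $n\ge2$ be the largest power of two not exceeding $N/T$. Each slot $s\le2T_0$ owns $n$ items $(s,a)$, one for each digit $a\in\{0,\dots,n-1\}$. Each later slot owns one item. The remaining items are assigned to a dummy slot $0$.

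A prefix is *well formed* if each of its items is in its own slot. The first $T_0$ digits of a well-formed feed spell an integer in base $n$, its *head*. The next $T_0$ digits spell its *tail*. No mask is imposed.

**Lemma 8 (Programming the range).** *Let $Q$ be a power of two with $2\le Q\le n^{T_0}$, and let $1\le K_0\le n^{T_0}$. There are an architecture within the budgets $W,L$ and distinct contexts $C_1,\dots,C_d$, with $d=\Omega(D_0/\ln Q)$, such that the following holds. For every $y\in\{0,\dots,Q-1\}^d$, there are parameters $\theta_y$ and heads $X_i\equiv y_i\pmod Q$ for which:*

- *$s_{\theta_y}(C_i,x)=0$ if $x$ is a prefix of a well-formed feed with head $X_i$ and tail less than $K_0$;*
- *$s_{\theta_y}(C_i,x)<0$ for every other prefix $x$.*

We call these $K_0$ feeds the *targets* of $C_i$.

*Proof.* For a large absolute constant $c_1\le c_0$, put
$$W_0=\lfloor W/c_1\rfloor,\quad L_0=\lfloor L/c_1\rfloor,\quad\nu=\max(N,\lfloor W/L\rfloor),\quad\Lambda=n^{T_0}\nu^{L_0},\quad I=\lfloor\log_Q\Lambda\rfloor\ge1.$$
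Index the contexts by pairs $(j,l)\in[W_0]\times[I]$. Their number is $d=W_0I\ge W_0\ln\Lambda/(2\ln Q)=\Omega(D_0/\ln Q)$. Store the labels in the $W_0$ parameters
$$\alpha_j=\sum_{l=1}^Iy_{j,l}\,Q^{-l}+\tfrac12Q^{-I}.$$
For $l\le I$, the number $Q^l\alpha_j$ lies in $(0,\Lambda)$ and is not an integer. Its integer part is congruent to $y_{j,l}$ modulo $Q$.

*Features.* In context $(j,l)$, every item carries $Q^l/\Lambda$ times the $j$th unit vector of $\mathbb R^{W_0}$. Each item also carries the following scalars:

- its slot number $s$;
- its index $k\in\{0,\dots,N-1\}$ in the pool, and $(k+\frac12)^2$;
- a head value $\mathrm{hv}$, equal to $a\,n^{T_0-s}$ if $1\le s\le T_0$, and otherwise $0$;
- a tail value $\mathrm{tv}$, equal to $a\,n^{2T_0-s}$ if $T_0<s\le2T_0$, and otherwise $0$;
- a width $\omega$, equal to $n^{\max(T_0-s,0)}/s$ if $s\ge1$, and otherwise $0$.

The positional encoding supplies a flag marking prefix positions, and the position within the prefix.

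The first layer takes the inner product of the vector feature with $\alpha$ and keeps the scalars. It uses $O(W_0)$ parameters. Every position now holds $O(1)$ numbers, including a register $\xi=Q^l\alpha_j/\Lambda\in(0,1)$.

*Digits removed by the layers.* At every prefix position, perform the update $\xi\leftarrow\nu\xi-\lfloor\nu\xi\rfloor$ a total of $L_0$ times. The number $v=\nu\xi\in(0,\nu)$ is never an integer, because modulo $1$ it equals $Q^l\alpha_j$ divided by an integer. There are two ways to compute $\lfloor v\rfloor$.

If $\nu=N$, use an attention head as in [2], with value $k$ and logit
$$(2k+1)v-(k+\tfrac12)^2=v^2-(v-k-\tfrac12)^2.$$
Every prefix position sees the whole pool, so all maximizing tokens have $k=\lfloor v\rfloor$.

If $\nu>N$, use $O(\nu)$ ReLUs as in [3]:
$$\lfloor v\rfloor=\sum_{k=1}^{\nu-1}\Big[\big(\lambda(v-k)\big)_+-\big(\lambda(v-k)-1\big)_+\Big].$$
This holds for large $\lambda$, since only finitely many values of $v$ occur and none is an integer.

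In either case, an update takes $O(1)$ layers and $O(W/L)$ parameters. After all the updates, $\zeta=n^{T_0}\xi$ equals $Q^l\alpha_j$ modulo $n^{T_0}$. Define the head to be $X=\lfloor\zeta\rfloor$. Since $Q$ divides $n^{T_0}$, we have $X\equiv y_{j,l}\pmod Q$.

*Digits spelled by the feed.* At position $s$ of the prefix $x_1,\dots,x_t$, compute
$$A_s=\big(\zeta-n^{T_0}(s-1)\big)_+-\mathrm{hv}(x_s),\qquad F_s=(K_0-1)(2-s)_+-\mathrm{tv}(x_s),\qquad E_s=|\mathrm{slot}(x_s)-s|.$$
The first terms of $A_s$ and $F_s$ equal $\zeta$ and $K_0-1$ at $s=1$, and vanish for $s>1$. An attention head whose logit is the prefix flag gives the averages $\bar A,\bar F,\bar E$ over $s\le t$. Output the score
$$-\bar E-(-\bar A)_+-\big(\bar A-\omega(x_t)\big)_+-(-\bar F)_+.$$
This score is nonpositive. It is zero exactly when $x$ is well formed and
$$0\le\zeta-\sum_{s\le t}\mathrm{hv}(x_s)\le n^{\max(T_0-t,0)},\qquad\sum_{s\le t}\mathrm{tv}(x_s)\le K_0-1.$$
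Since $\zeta$ is not an integer, the first condition says that the head digits placed so far are those of $X$. The second says that completing the tail with zeros gives a number below $K_0$. Together they say that $x$ is a prefix of a target.

The network has $O(L_0)$ layers and $O(W_0+L_0W/L)$ parameters. For large $c_1$, this is within the budgets. ∎

When $K_0=K$, beam search returns exactly the targets. At each length, at most $K$ prefixes belong to targets. Under either ranking rule they have value $0$, and all other prefixes have negative value. By induction on the length, none of them is discarded.

### B.2 The Auctions

We will always have $Q,K_0\le8K'$. Let $T_1=\lfloor T/32\rfloor$. For large $c_0$, we have $8K'\le e^{T_1/2}\le n^{T_0}$, so Lemma 8 applies.

Take two words $\sigma_0,\sigma_1\in\{0,1\}^{4T_1}$ at Hamming distance exactly $T_1$. Extend them to a maximal family $\sigma_0,\sigma_1,\dots$ with pairwise distances at least $T_1$. By Hoeffding's inequality, a ball of radius $T_1$ contains at most an $e^{-T_1/2}$ fraction of all words. The family therefore has at least $e^{T_1/2}$ members.

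An *option* is a pair $(v,\kappa)$ with $0\le v<Q$ and $0\le\kappa<K_0$. Let $B^{v,\kappa}\in\{0,1\}^{16T_1}$ be the concatenation of $\sigma_v$, $\sigma_\kappa$ and their complements. These vectors and the zero vector are the possible bid profiles. The items of the last $16T_1$ slots are the ads. All other items are posts with $h_o=0$.

A well-formed feed with head $X$ and tail $\kappa<K_0$ *serves* the option $(v,\kappa)$, where $v=X\bmod Q$. Its vector of ad click-through rates is $B^{v,\kappa}/(8T_1)$. All other feeds have zero click-through rates. Under bids $B^{v',\kappa'}$, a feed serving $(v,\kappa)$ has welfare
$$1-\frac{\operatorname{dist}(\sigma_v,\sigma_{v'})+\operatorname{dist}(\sigma_\kappa,\sigma_{\kappa'})}{8T_1}.$$
So a feed has welfare $1$ if it serves the option of the bids, and at most $7/8$ otherwise. The welfare is exactly $7/8$ if $\kappa=\kappa'$ and $\{v,v'\}=\{0,1\}$.

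Given a learned rule, let $a_i(v)$ be the expected fraction of the options $(v,\kappa)$, $\kappa<K_0$, that are served by its range on $C_i$. Each feed serves at most one option, so
$$\sum_va_i(v)\le K'/K_0.\tag{7}$$
For a label vector $y$, put $Z=\frac1d\sum_i\big(1-a_i(y_i)\big)\in[0,1]$.

### B.3 Proof of Theorem 4

**Part (a).** Take $Q=2$ and $K_0=K$. On the instance $(C_i,B^{1,0})$, the welfare of $\theta_y$ is $1$ if $y_i=1$, and $7/8$ otherwise. These $d=\Omega(D_0)$ instances are pseudo-shattered.

**Part (b), when $\rho>1/432$.** Take $K_0=K$. Let $Q$ be the least power of two with $Q\ge4K'/K_0$, and let $\mu=64\epsilon\le1/2$. Define a distribution $P_y$ as follows. With probability $1-\mu$, it gives a fixed instance with zero bids. Otherwise it gives $(C_i,B^{y_i,\kappa})$, with $i$ and $\kappa$ uniform.

The benchmark equals $\mu$, but we use only that it is at least $\frac{63}{64}\mu$. The learner's welfare is at most $\mu(1-Z/8)$. Its shortfall therefore exceeds $\epsilon$ whenever $Z>1/4$.

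Draw $y$ uniformly. If the sample has no nonzero bids at $C_i$, then $y_i$ is still uniform given the sample. By (7), $a_i(y_i)$ then has conditional mean at most $1/4$.

If $m\le d/(3\mu)$, this event has probability at least $2/3$ for each $i$. Then $\mathbb EZ\ge1/2$, so $\Pr[Z>1/4]\ge1/3>\delta$. Hence a successful learner needs $m>d/(3\mu)$.

Also, with probability $(1-\mu)^m\ge e^{-2\mu m}$, all sampled bids are zero. Conditional on this, $\mathbb EZ\ge3/4$ and $\Pr[Z>1/4]\ge2/3$. So $\delta\ge\frac23e^{-2\mu m}$. Together,
$$m=\Omega\!\left(\frac1\epsilon\left(\frac{D_0}{\ln Q}+\ln\frac1\delta\right)\right).\tag{8}$$
Here $\ln Q\le\ln8+\ln(K'/K)=O(\rho)$ and $\min(1,\rho)=\Theta(1)$, which gives the claim.

**Part (b), when $\rho\le1/432$.** Take $Q=2$, $K_0=K$, $\mu=\epsilon/\rho\le1$ and $b=216\rho\le1/2$. Define $P_y$ as before, except that the nonzero bids are $B^{v,\kappa}$, where $v=y_i$ with probability $(1+b)/2$ and $v=1-y_i$ otherwise. The welfare of $\theta_y$ is
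$$\mu\left(\frac78+\frac18\cdot\frac{1+b}2\right).$$

Since $K'/K\le1+2\rho$, inequality (7) shows that on $C_i$ the learner serves the drawn option with probability at most
$$(1+2\rho)\frac{1-b}2+b\,a_i(y_i)\le\frac{1-b}2+\rho+b\,a_i(y_i).$$
Its shortfall is therefore at least $\mu(bZ-\rho)/8$. A shortfall of at most $\epsilon=\mu\rho$ forces $Z\le1/24$.

Let $\hat y_i$ maximize $a_i(\cdot)$. If $\hat y_i\ne y_i$, then $a_i(y_i)\le\frac12+\rho\le\frac23$. So whenever the learner succeeds, $\hat y$ is wrong in at most a $3Z\le1/8$ fraction of the coordinates. Its expected fraction of errors is at most $1/8+\delta\le1/4$.

If $y$ and $y'$ differ in $k$ coordinates, then
$$\mathrm{KL}\big(P_y^{\otimes m}\,\|\,P_{y'}^{\otimes m}\big)=\frac{m\mu k}d\,b\ln\frac{1+b}{1-b}\le\frac{4m\mu b^2k}d.$$
Suppose $m\le d/(32\mu b^2)$. By Pinsker's inequality, flipping one coordinate changes the law of the sample by at most $1/4$ in total variation. For uniform $y$, each coordinate of $\hat y$ is then wrong with probability at least $3/8$, a contradiction.

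Next, the majority of $\hat y$ distinguishes the all-zero vector from the all-one vector, with error at most $\delta$ under each. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge\frac12e^{-4m\mu b^2}$.

Since $\mu b^2=\Theta(\epsilon\rho)$ and $\delta\le1/8$, the two bounds give $m=\Omega\big((D_0+\ln(1/\delta))/(\epsilon\rho)\big)$.

**Part (c).** Set $K'=K$, and let $K_0$ be the largest power of two not exceeding $\max(1,K/5)$. Use the construction of the first case of part (b) with this $K_0$. Then $Q\le64$.

Multiply the readout of $\theta_y$ by a factor tending to infinity. In the limit, each rollout step is uniform over the continuations of score zero. Since $n$ and $K_0$ are powers of two, the digit strings of the tails below $K_0$ form a product set. A rollout therefore becomes uniform over the $K_0$ targets.

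In this limit, $K$ rollouts miss a given target with probability $(1-1/K_0)^K\le e^{-5}<1/64$. The sampling benchmark is thus at least $\frac{63}{64}\mu$, and (8) applies with $\ln Q=O(1)$.

If $K=1$, the same scaling shows that the sampling benchmark is at least the beam-search welfare of $\theta_y$ in both constructions of part (b). That part then applies with $\rho=\epsilon$ and gives the bound with $\epsilon^{-2}$. ∎
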